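\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{How Many Spectral Moments Are Needed to Count the\\ Laplacian Eigenvalues of a Bounded-Degree Graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local samples of a network reveal the first spectral moments of its normalized Laplacian. We determine how accurately $K$ moments fix the fraction of eigenvalues below a threshold. For unweighted, not necessarily connected graphs with a fixed degree bound $d\ge3$, the worst-case uncertainty is $(\log K)^{-1/2+o(1)}$. Thus $\exp(\varepsilon^{-2+o(1)})$ moments are necessary and sufficient for accuracy $\varepsilon$ at all thresholds, whereas $O(1/\varepsilon)$ moments suffice in Wasserstein distance. The lower bound holds for exact moments of $3$-regular bipartite graphs. At a fixed algebraic threshold the uncertainty drops to $O(1/\log K)$, and this order is attained at some such thresholds. We also show that $1/2$ is the optimal log-H\"older exponent for the non-atomic parts of limiting spectral densities of bounded-degree graphs. The extremal graphs are built from unimodular lattices and fast rectangular matrix multiplication.
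\end{abstract}

\section{Introduction}

When a network is too large to inspect, its spectrum has to be inferred from small pieces. Wu and Preciado \cite{WP} proposed a method with two stages. Random egonets, that is, balls around random nodes, are used to estimate spectral moments. The moments are then converted into statements about eigenvalues. The first stage is controlled by a concentration inequality. This paper is about the limits of the second.

A basic question to ask of a spectrum is how many eigenvalues lie in a given range. Preciado and Jadbabaie \cite[Problem 1]{PJ} asked for optimal bounds on this number in terms of a truncated moment sequence, and computed bounds by optimizing over all measures with those moments. For arbitrary measures the worst-case uncertainty does not tend to zero, because a tight cluster of mass can sit on either side of the threshold. The eigenvalues of an unweighted graph are algebraic numbers, and this limits how tightly they can cluster. We find the resulting rate for graphs of bounded degree.

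\subsection{Previous Work}

In Wasserstein distance the picture is well understood. The first $K$ moments determine a spectral density to within $O(1/K)$ \cite{KV}, and cycles show that this order is correct \cite{JMSS}. Sublinear algorithms appear in \cite{CKSV,BKM}, and exponential lower bounds on the number of samples or queries in \cite{JMSS,PWYY,LLY}. A Wasserstein guarantee allows every eigenvalue to move slightly, so by itself it does not control counts.

The arithmetic approach to counts begins with L\"uck's approximation theorem \cite{Luck}. Its proof shows that a bounded integer matrix has spectral mass $O(1/\log(1/\eta))$ in a punctured $\eta$-neighborhood of zero. Thom \cite{Thom} and Ab\'ert, Thom and Vir\'ag \cite{ATV} treated arbitrary real points. The latter proved that eigenvalue counts converge along locally convergent sequences of bounded-degree graphs. Our upper bounds are a quantitative form of these integrality arguments, and we do not claim the idea behind them.

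The same logarithm appears in the theorem of Craig and Simon \cite{CS}: for Schr\"odinger operators on a lattice, the density of states of an interval $I$ is $O(1/\log(1/|I|))$. Bordenave \cite{Bor} recently extended this to many unimodular graphs. The examples of Kotowski and Vir\'ag \cite{KoV} and Grabowski \cite{Gra} concentrate mass $(\log(1/|I|))^{-2}$ and $(\log(1/|I|))^{-1-\delta}$, respectively, and so stay within that bound. Abrams, Landau, Pommersheim and Srivastava \cite{ALPS} found integer matrices of order $n$ with eigenvalue gaps $2^{-\Omega(n^2)}$. Those matrices are not symmetric.

\subsection{Our contribution}

All results concern unweighted graphs with a fixed degree bound $d\ge3$.
\begin{itemize}
\item We show that $K$ moments determine the eigenvalue counting function to within $(\log K)^{-1/2+o(1)}$ in the worst case, and no better (Theorem \ref{thm:main}). The lower bound is the main result. The upper bound is attained from a number of random egonets that does not depend on the size of the graph (Theorem \ref{thm:sample}).
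\item We show that the rate depends on the arithmetic of the threshold. It is $O(1/\log K)$ at each algebraic threshold, and this is sharp for some of them. At Baire-generic thresholds in an explicit interval, the slower rate occurs for infinitely many $K$ (Theorem \ref{thm:fixed}).
\item We show that the Craig--Simon bound fails for limits of $3$-regular graphs, even after the atoms are removed. The optimal exponent of the logarithm is $1/2$ (Theorem \ref{thm:reg}).
\end{itemize}
The lower bounds apply to every procedure whose only input is the moment sequence. We make no claim about procedures that use egonets in other ways.

The exponent $1/2$ has the following origin. A dense integer matrix of order $n$ carries about $n^2$ bits, which is enough to confine one eigenvalue to a window of width $2^{-n^2}$ while others move freely. A bounded-degree graph on $n$ nodes carries only $O(n\log n)$ bits. However, many copies of one dense matrix can be applied at a cost of $n^{1+o(1)}$ operations per copy. We convert such a computation into a $3$-regular graph, in which the confined eigenvalue has mass $n^{-1-o(1)}$.

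\section{Problem Formulation}

\subsection{Notation and Preliminaries}

Let $\mathbb G_d$ be the class of finite simple graphs with all degrees in $[1,d]$. They need not be connected. For $G\in\mathbb G_d$ with adjacency matrix $A_G$ and degree matrix $D_G$, the normalized Laplacian is $L_G=I-D_G^{-1/2}A_GD_G^{-1/2}$. The \emph{spectral density} $\mu_G$ is the uniform probability measure on its eigenvalues, counted with multiplicity. It is supported in $[0,2]$. The \emph{spectral moments} and the \emph{counting function} are
\[
m_j(G)=\int x^j\,d\mu_G,\qquad F_G(t)=\mu_G((-\infty,t]).
\]
Both take rational values. The \emph{egonet} of radius $r$ around a node is the rooted subgraph induced by the nodes within distance $r$. \emph{Cubic} means $3$-regular.

We write $\mathcal T_j$ for the Chebyshev polynomials, so $\mathcal T_j(\cos\theta)=\cos j\theta$. The order of a square matrix $Y$ is $\dim Y$ and its operator norm is $\|Y\|$. Constants $C$ and implied constants are absolute unless a subscript shows otherwise.

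\subsection{Problem Statement}

Define
\[
\Delta_d(K,t)=\sup\bigl\{|F_G(t)-F_H(t)|:\ G,H\in\mathbb G_d,\ m_j(G)=m_j(H)\text{ for }j\le K\bigr\}
\]
and $\Delta_d(K)=\sup_t\Delta_d(K,t)$. The best estimator of $F_G(t)$ from $K$ exact moments has worst-case error $\Delta_d(K,t)/2$. Let $\Delta^*(K,t)$ and $\Delta^*(K)$ be the same quantities with $G$ and $H$ restricted to cubic bipartite graphs.

\begin{theorem}\label{thm:main}
For every $d\ge3$ and all sufficiently large $K$,
\[
\frac{e^{-C\sqrt{\log\log K}}}{\sqrt{\log K}}\ \le\ \Delta^*(K)\ \le\ \Delta_d(K)\ \le\ \frac{C_d}{\sqrt{\log K}} .
\]
\end{theorem}

The threshold that gives the lower bound depends on $K$. The next theorem treats fixed thresholds. Put $J=\bigl((2-\sqrt2)/3,\,(4-\sqrt2)/3\bigr)$.

\begin{theorem}\label{thm:fixed}
\begin{itemize}
\item[(a)] If $t$ is algebraic, then $\Delta_d(K,t)\le C_{d,t}/\log K$ for all $K\ge2$.
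\item[(b)] For a dense set of algebraic $t\in J$ there is $c_t>0$ such that $\Delta^*(K,t)\ge c_t/\log K$ for all $K\ge2$.
\item[(c)] For every $t$ in a dense $G_\delta$ subset of $J$, we have $\Delta^*(K,t)\ge e^{-C\sqrt{\log\log K}}/\sqrt{\log K}$ for infinitely many $K$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:reg}
Let $\mu$ be a weak limit of spectral densities of graphs in $\mathbb G_d$, and let $\mu_c$ be its non-atomic part. Then $\mu_c(I)\le C_d(\log(1/|I|))^{-1/2}$ for every interval $I$ with $0<|I|\le1/2$. For some such limit of cubic bipartite graphs, $\mu_c(I)\ge(\log(1/|I|))^{-1/2-o(1)}$ along a sequence of intervals with $|I|\to0$.
\end{theorem}

The degree bound is needed. The $m$-th tensor powers of the cycles of lengths $4\ell$ and $4\ell+2$ have the same moments of order less than $4\ell$. The eigenvalue $1$ has mass $1-(1-\frac1{2\ell})^m$ in the first and mass $0$ in the second. Both spectra are symmetric about $1$, so the counting functions at $1$ differ by almost $1/2$ when $m$ is large.

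\section{Eigenvalue Counts from Random Egonets}

\subsection{Counts from Moments}

\begin{lemma}\label{lem:repel}
Let $G,H\in\mathbb G_d$, let $0<\eta\le1/2$, and let $t$ be algebraic. Then
\[
(\mu_G\times\mu_H)\{0<|x-y|<\eta\}\le\frac{C_d}{\log(1/\eta)},\qquad
\mu_H\{0<|y-t|<\eta\}\le\frac{C_{d,t}}{\log(1/\eta)}.
\]
\end{lemma}

\begin{proof}
Take two monic integer polynomials whose roots have modulus at most $R\ge1$. Multiply all nonzero differences between a root of the first and a root of the second, with multiplicity. The product is a nonzero Galois-invariant algebraic integer, so its modulus is at least $1$. Hence, for $\eta'<1$, the proportion of pairs of roots at a distance in $(0,\eta')$ is at most $\log(2R)/\log(1/\eta')$.

If $d!$ divides $a$, then $aL_G$ is similar to the integer matrix $a(I-D_G^{-1}A_G)$. For the first bound, use the characteristic polynomials of $d!L_G$ and $d!L_H$. For the second, choose such an $a$ for which $at$ is an algebraic integer, and use the minimal polynomial of $at$ and the characteristic polynomial of $aL_H$. This proves both bounds for small $\eta$. Enlarging the constants covers the rest.
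\end{proof}

Put $\tau_j(G)=\int\mathcal T_j(x-1)\,d\mu_G$. The moments of order at most $K$ determine $\tau_0,\dots,\tau_K$.

\begin{proposition}\label{prop:upper}
Let $G,H\in\mathbb G_d$ and $K\ge2$, and suppose $|\tau_j(G)-\tau_j(H)|\le2K^{-2}$ for $j\le K$. Then $|F_G(t)-F_H(t)|\le C_d/\sqrt{\log K}$ for all $t$, and $|F_G(t)-F_H(t)|\le C_{d,t}/\log K$ for algebraic $t$.
\end{proposition}

\begin{proof}
We may assume $K\ge16$. Let $\eta=K^{-1/2}$. Let $\phi$ equal $1$ on $(-\infty,t]$, equal $0$ on $[t+\eta,\infty)$, and be linear in between. By Jackson's theorem, $\phi$ is within $C/(\eta K)=C\eta$ of a polynomial of degree $K$ on $[0,2]$. This polynomial is bounded, so its Chebyshev coefficients are $O(1)$. Therefore $|\int\phi\,d(\mu_G-\mu_H)|\le C\eta$. The same holds for $\phi(\cdot+\eta)$. These two inequalities give
\[
F_G(t)-F_H(t)\le\min\bigl\{\mu_H((t,t+\eta)),\ \mu_G((t-\eta,t])\bigr\}+C\eta .
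\]
By Lemma \ref{lem:repel}, the product of the two masses is at most $C_d/\log K$. If $t$ is algebraic, the first mass is at most $C_{d,t}/\log K$. Exchanging $G$ and $H$ completes the proof.
\end{proof}

This proves the upper bound in Theorem \ref{thm:main}, and Theorem \ref{thm:fixed}(a).

\subsection{Sampling Egonets}

\begin{theorem}\label{thm:sample}
Let $G\in\mathbb G_d$, $K\ge2$ and $0<\delta<1$. From the egonets of radius $\lfloor K/2\rfloor+1$ around $\lceil2K^4\log(2K/\delta)\rceil$ independent uniform nodes, one can form an estimator $\widetilde F$ such that $\sup_t|\widetilde F(t)-F_G(t)|\le C_d/\sqrt{\log K}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
As in \cite{WP}, $\tau_j(G)$ is the average of the diagonal entries $[\mathcal T_j(L_G-I)]_{ii}\in[-1,1]$. For $j\le K$, such an entry depends only on closed walks that stay within distance $\lfloor K/2\rfloor$ of node $i$, and on the degrees of the nodes they visit. The sampled egonet contains this information. By Hoeffding's inequality, with probability at least $1-\delta$ all sample means $\widetilde\tau_j$, $j\le K$, are within $K^{-2}$ of $\tau_j(G)$.

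Let $H$ be the first graph in a fixed enumeration of $\mathbb G_d$ with $|\tau_j(H)-\widetilde\tau_j|\le K^{-2}$ for all $j\le K$. On the above event such a graph exists. Set $\widetilde F=F_H$ and apply Proposition \ref{prop:upper}.
\end{proof}

This is a statement about sample size. We do not bound the time needed to find $H$.

\section{Limits of Moment-Based Spectral Analysis}

This section reduces lower bounds on $\Delta^*$ to the construction of a matrix pencil with one very slow eigenvalue.

\subsection{A Dual Polynomial}

\begin{lemma}\label{lem:dual}
For all $K$ and $t$ there is a polynomial $p$ of degree at most $K$ such that $|\int p\,d\mu_G-F_G(t)|\le\Delta^*(K,t)/2$ for every cubic bipartite graph $G$.
\end{lemma}

\begin{proof}
Let $E$ be the space of finitely supported real families $(a_G)$ indexed by cubic bipartite graphs, with the $\ell^1$ norm. Let $E_0$ be the subspace on which $\sum a_Gm_j(G)=0$ for $0\le j\le K$.

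Suppose $a\in E_0$ is nonzero and rational. Since $m_0=1$, its positive and negative parts each have total weight $\|a\|/2$. After normalization, each part gives a rational convex combination of spectral densities, which is the spectral density of a disjoint union. The two unions have the same first $K$ moments. Hence
\[
\Bigl|\sum a_GF_G(t)\Bigr|\le\Delta^*(K,t)\,\|a\|/2 .
\]
The moments are rational, so rational points are dense in $E_0$, and the inequality holds on all of $E_0$.

By the Hahn--Banach theorem, some functional on $E$ of norm at most $\Delta^*(K,t)/2$ agrees with $\sum a_GF_G(t)$ on $E_0$. Their difference vanishes on $E_0$, so it is a linear combination of the $K+1$ moment functionals. The coefficients of this combination define $p$.
\end{proof}

\subsection{From Linear Circuits to Cubic Graphs}

\begin{definition}
A \emph{circuit} of width $w$ and depth $T\ge1$ has levels $0,\dots,T$, each with at most $w$ wires. Every wire of level $i-1$ is either discarded or enters, possibly negated, exactly one gate of the form
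\[
x\mapsto x,\qquad x\mapsto(x,x),\qquad(x,y)\mapsto x+y,\qquad(x,y)\mapsto(x+y,x-y).
\]
Every wire of level $i$ is an output of one of these gates or carries $0$. The circuit \emph{computes} the matrix of the resulting linear map from level $0$ to level $T$.
\end{definition}

Depth can always be increased by identity gates. Multiplication by an integer of modulus at most $2^b$, $b\ge1$, takes width $O(1)$ and depth $O(b)$, by doubling and adding. An integer matrix $Y$ with bounded entries and $O(1)$ nonzero entries in each row and column takes width $O(\dim Y)$ and depth $O(1)$.

For a given depth $T$, put
\[
\rho(\theta)=|1+\sqrt2e^{i\theta}|=\sqrt{3+2\sqrt2\cos\theta},\qquad
\alpha(z)=2\arccos(2^{-T/2}z)\quad(0\le z\le2^{T/2}).
\]
Let $\mathcal E(\alpha)$ be the multiset of the $4T$ numbers
\[
1\pm\tfrac13\rho\bigl((\alpha+2\pi j)/(2T)\bigr),\qquad0\le j<2T .
\]
Note that $\mathcal E(-\alpha)=\mathcal E(\alpha)$. A \emph{signed graph} has a sign on each edge. If $A$ is the signed adjacency matrix of a cubic signed graph, we call $I-A/3$ its Laplacian. The next construction combines Szegedy's product of reflections \cite{Sze} with a cyclic version of Feynman's clock \cite{Fey}.

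\begin{lemma}\label{lem:graph}
Let $Z$ be a positive semidefinite matrix of order $a$ computed by a circuit of width $w$ and depth $T$. Put $m=4wT$. Then $\|Z\|\le2^{T/2}$, and there is a signed cubic bipartite graph on $4Tm$ nodes whose Laplacian spectrum consists of two copies of $\mathcal E(\alpha(z))$ for each eigenvalue $z$ of $Z$, and $m-2a$ copies of $\mathcal E(0)$. There is also such a graph on $8T$ nodes whose Laplacian spectrum consists of two copies of $\mathcal E(0)$.
\end{lemma}

\begin{proof}
Call a square matrix $W$ a \emph{splitter} if its entries lie in $\{0,\pm1\}$ and $WW^{\top}=2I$. Each row and column of a splitter has two nonzero entries. Transposes of splitters, and their products with signed permutation matrices, are splitters.

\emph{Step 1: $Z$ is the upper left block of a product of $T$ splitters of order $m$.} We simulate the circuit on $m$ coordinates, each of which is active, zero or spent. Initially the first $a$ are active and the others are zero. A gate is performed by applying $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, with suitable column signs, to two coordinates. A missing input is supplied by a zero coordinate. Unwanted outputs and discarded wires become spent.

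The coordinates not used by gates are even in number. We pair them and apply the same $2\times2$ matrix, matching zero with zero and spent with spent, apart from at most one mixed pair, which becomes spent. New wires carrying $0$ are taken from the zero coordinates. A level consumes at most $w+1$ zero coordinates, and $T(w+1)\le m-a$, so they never run out. A final permutation puts the outputs first.

\emph{Step 2: reflections.} Dividing the product by $2^{T/2}$ gives an orthogonal matrix $O$ with upper left block $2^{-T/2}Z$. In particular $\|Z\|\le2^{T/2}$. Let $\Sigma=\diag(I_a,-I_{m-a})$ and $V=\Sigma O^\top\Sigma O$. Since $m\ge2a$, the CS decomposition gives $O=Q_1\Theta Q_2$, where $Q_1,Q_2$ are orthogonal and commute with $\Sigma$, and
\[
\Theta=\begin{pmatrix}\cos\Phi&-\sin\Phi&0\\ \sin\Phi&\cos\Phi&0\\0&0&I_{m-2a}\end{pmatrix}.
\]
Here $\Phi$ is diagonal with entries $\alpha(z)/2$, because the singular values of $Z$ are its eigenvalues. As $\Sigma\Theta^\top\Sigma=\Theta$, we get $V=Q_2^\top\Theta^2Q_2$. So $V$ has the eigenvalues $e^{\pm i\alpha(z)}$, together with $m-2a$ ones.

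\emph{Step 3: the graph.} We have $V=2^{-T}W_{2T}\cdots W_1$ for splitters $W_i$. Let $W$ be the block matrix with $W_i$ in position $(i+1,i)$, indices modulo $2T$. It is a splitter with zero diagonal. The eigenvalues $e^{i\theta}$ of $W/\sqrt2$ are all the $2T$-th roots of the eigenvalues of $V$. The matrix
\[
A=\begin{pmatrix}0&I+W\\I+W^\top&0\end{pmatrix}
\]
is the signed adjacency matrix of a simple cubic bipartite graph. Since $W$ is normal, the eigenvalues of $A$ are $\pm\rho(\theta)$. This gives the first graph. For the second, take every $W_i$ equal to $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, so that $V=I_2$.
\end{proof}

For $0\le j<T$ and $0<z<2^{T/2}$, define the threshold
\[
t_{T,j}(z)=1-\tfrac13\rho\bigl((\alpha(z)+2\pi j)/(2T)\bigr)\in J .
\]
It is a continuous, strictly monotone function of $z$.

\begin{proposition}\label{prop:transfer}
Let $0\le j<T$, $0<z_*<2^{T/2}$ and $\Delta=\Delta^*(K,t_{T,j}(z_*))$. There is a polynomial $P$ of degree at most $K$ such that $h=P-\mathbf 1_{[z_*,\infty)}$ satisfies
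\[
|\tr h(Z)|\le24\,T^2w\,\Delta
\]
for every $w$ and every positive semidefinite $Z$ computed by a circuit of width $w$ and depth $T$.
\end{proposition}

\begin{proof}
Let $t=t_{T,j}(z_*)$. Take $p$ from Lemma \ref{lem:dual} and put $h_0=p-\mathbf 1_{(-\infty,t]}$. A signing of a cubic bipartite graph defines a double cover, which is again cubic and bipartite. The spectrum of the cover is the union of the signed and unsigned spectra \cite{BL}. Applying Lemma \ref{lem:dual} to the cover and to the unsigned graph gives
\[
|\tr h_0(I-A/3)|\le\tfrac32\Delta\dim A .
\]
Put $h_1(\alpha)=\sum_{x\in\mathcal E(\alpha)}h_0(x)$. The two graphs of Lemma \ref{lem:graph} give
\[
\Bigl|2\sum_zh_1(\alpha(z))+(m-2a)h_1(0)\Bigr|\le6Tm\Delta,\qquad|h_1(0)|\le6T\Delta .
\]
Hence $|\sum_zh_1(\alpha(z))|\le6Tm\Delta=24T^2w\Delta$. It remains to show that $h_1(\alpha(z))$ has the stated form on $[0,2^{T/2}]$.

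The sum $p(1+\rho(\theta)/3)+p(1-\rho(\theta)/3)$ is a polynomial of degree at most $K/2$ in $\cos\theta$. Summing over the solutions of $e^{2Ti\theta}=e^{i\alpha}$ keeps only the frequencies divisible by $2T$. The result is a polynomial of degree at most $K/(4T)$ in $\cos\alpha(z)=2^{1-T}z^2-1$.

For the indicator, note that $1+\rho(\theta)/3>t$ always. For $|\theta|\le\pi$, we have $1-\rho(\theta)/3\le t$ exactly when $|2T\theta|\le\alpha(z_*)+2\pi j$. Since $0\le\alpha(z)\le\pi$ and $0<\alpha(z_*)<\pi$, the number of integers $l$ with $|\alpha(z)+2\pi l|\le\alpha(z_*)+2\pi j$ is $2j+\mathbf 1_{z\ge z_*}$. The constant $2j$ is absorbed into $P$.
\end{proof}

\subsection{Pencils with a Slow Eigenvalue}

We first turn bounds on traces into bounds on integrals. A \emph{probe} is a symmetric integer matrix of norm at most $26$ with at most four nonzero entries in each row.

\begin{lemma}\label{lem:probe}
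Let $u:[-26,26]\to\mathbb R$ be bounded with finitely many discontinuities. Suppose $|\tr u(Y)|\le\gamma\dim Y$ for every probe $Y$. Then the numbers
\[
\hat u_j=\frac1\pi\int_0^\pi u(26\cos\theta)\cos j\theta\,d\theta\qquad(j\ge0)
\]
satisfy $|\hat u_j|\le14\gamma$. Moreover $|\int u\phi|\le C\gamma\|\phi''\|_1$ for every $\phi\in C^2(\mathbb R)$ supported in $[-1,1]$.
\end{lemma}

\begin{proof}
Fix $\ell\ge1$ and $L\ge2$. Take an orthonormal basis consisting of vectors $e_{i,j}$ and $e_i^*$, with $i\in\mathbb Z/L$ and $j\in\mathbb Z/\ell$. Let $U$ be the permutation $e_{i,j}\mapsto e_{i,j+1}$, $e^*_i\mapsto e^*_{i+1}$, followed by a rotation with cosine $5/13$ and sine $12/13$ in each plane spanned by $e_{i,0}$ and $e_i^*$. Then $13(U+U^\top)$ is a probe.

Along a walk in the directed graph of $U$, the index $i$ increases by one when the walk leaves a starred vector, and is otherwise constant. So closed walks of length $1\le k<L$ avoid the starred vectors. For such $k$, the normalized trace of $U^k$ is $\frac\ell{\ell+1}(5/13)^{k/\ell}$ if $\ell$ divides $k$, and $0$ otherwise. As $L\to\infty$, the distribution of the eigenangles of $U$ therefore tends to a measure with continuous density and these Fourier coefficients. Passing to the limit in the hypothesis gives
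\[
\Bigl|\hat u_0+\frac{2\ell}{\ell+1}\sum_{k\ge1}(5/13)^k\,\hat u_{k\ell}\Bigr|\le\gamma .
\]
Letting $\ell\to\infty$ gives $|\hat u_0|\le\gamma$, by the Riemann--Lebesgue lemma. With $S=\sup_{\ell\ge1}|\hat u_\ell|$, it follows that $\frac5{13}S\le2\gamma+\frac{25}{104}S$. Hence $S\le14\gamma$.

For the last claim, substitute $s=26\cos\theta$ in $\int u\phi$. The cosine coefficients of $26\sin\theta\,\phi(26\cos\theta)$ on $[0,\pi]$ are $O(\|\phi''\|_1/(1+j^2))$, so we may sum term by term.
\end{proof}

Fix an absolute constant $C_0\ge4$ with the following property: for every probe $Y$ and all integers $b\ge1$ and $0\le a\le2^b+1$, the matrix $aI+Y$ has a circuit of width $O(\dim Y)$ and depth at most $C_0b$.

\begin{proposition}\label{prop:slow}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $k,N,b,T,\omega$ be positive integers with $T\ge C_0b$ and $\omega\ge k$. Let $Z_0,Z_1$ be symmetric integer matrices, and let $z_1,\dots,z_k:[-26,26]\to[27,2^b]$ be smooth functions. Assume:
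\begin{itemize}
\item[(i)] for $|s|\le26$, the spectrum of $Z_0+sZ_1$ consists of $N$ copies of each $z_i(s)$, together with a multiset of nonnegative numbers that does not depend on $s$;
\item[(ii)] $0<z_1'\le\eta$;
\item[(iii)] for $i\ge2$, we have $z_i'\ge1$ and $|z_i''|,|z_i'''|\le z_i'$;
\item[(iv)] for every probe $Y$, the matrix $Z_0\otimes I+Z_1\otimes Y$ has a circuit of depth $T$ and width $\omega N\dim Y$.
\end{itemize}
If $K\ge1$ and $K^3\eta\le c_0$, then
\[
\Delta^*(K,t_{T,j}(z_*))\ge\frac{c_0}{T^2\omega}\qquad\text{for all }0\le j<T\text{ and }z_*\in z_1([-\tfrac12,\tfrac12]).
\]
\end{proposition}

\begin{proof}
Take $\Delta$, $P$ and $h$ from Proposition \ref{prop:transfer}, and put $\gamma=T^2\Delta$. We may assume $\gamma\le1$.

For an integer $a\in[26,2^b+1]$ and a probe $Y$, the matrix $aI+Y$ is positive semidefinite. So $|\tr h(aI+Y)|\le C\gamma\dim Y$, and Lemma \ref{lem:probe} applies to $h(a+\cdot)$. This has two consequences. First, using a partition of unity by integer translates of one smooth function supported in $[-1,1]$, we get
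\begin{equation}\label{eq:smooth}
\Bigl|\int h\phi\Bigr|\le C\gamma\bigl(\|\phi\|_1+\|\phi'\|_1+\|\phi''\|_1\bigr)
\end{equation}
for all $\phi\in C^2(\mathbb R)$ supported in $[27,2^b]$. Second, with $a=\lfloor z_*\rfloor$, the Chebyshev coefficients of $P(a+26x)$ are $O(1)$, because those of $h$ and of the indicator are. Since $|\mathcal T_l'|\le l^2$ on $[-1,1]$,
\begin{equation}\label{eq:lip}
|P'|\le CK^3\quad\text{on }[z_*-2,z_*+2].
\end{equation}

By (i), (iv) and Proposition \ref{prop:transfer}, the function $s\mapsto\sum_ih(z_i(s))$, plus a constant that accounts for the fixed eigenvalues, satisfies the hypothesis of Lemma \ref{lem:probe} with bound $24\omega\gamma$. It has finitely many discontinuities because each $z_i$ is strictly increasing. Fix a smooth odd function $\psi$ supported in $\{\frac12<|s|<1\}$ with $\int_0^1\psi=1$. Constants integrate to zero against $\psi$, so
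\begin{equation}\label{eq:sum}
\Bigl|\sum_{i=1}^k\int h(z_i(s))\psi(s)\,ds\Bigr|\le C\omega\gamma .
\end{equation}

For $i\ge2$, the $i$-th term equals $\int h\phi_i$, where $\phi_i(z_i(s))=\psi(s)/z_i'(s)$. The three norms of $\phi_i$ in \eqref{eq:smooth} are
\[
\int|\psi|\,ds,\qquad\int|(\psi/z_i')'|\,ds,\qquad\int\bigl|\bigl((\psi/z_i')'/z_i'\bigr)'\bigr|\,ds .
\]
They are $O(1)$ by (iii), so each of these terms is $O(\gamma)$.

For $i=1$, \eqref{eq:lip} and (ii) give $\int P(z_1(s))\psi(s)\,ds=O(K^3\eta)$. On the support of $\psi$, we have $z_1(s)\ge z_*$ exactly when $s>0$. So the first term is $-1+O(K^3\eta)$. Now \eqref{eq:sum} gives $1\le CK^3\eta+C\omega\gamma$, and the claim follows when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(b)]
Let $E$ be the nilpotent shift matrix of order $n$. The matrix $(I-2E)^{-1}$ has an entry $2^{n-1}$, so the least singular value of $I-2E$ lies in $(0,2^{1-n}]$. The other singular values lie in $[1,3]$, by Weyl's inequality applied to $2E$.

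Take $Z_0=300I$ and $Z_1=(I-2E)^\top(I-2E)$. Proposition \ref{prop:slow} applies with linear functions $z_i$, and with $k=n$, $N=1$, $b=10$, $\eta=4^{1-n}$, $\omega=O(n)$ and any $T$ above an absolute constant. A choice $n=O(\log K)$ gives the bound at $t=t_{T,j}(300)$. These thresholds are algebraic and do not depend on $K$. They are dense in $J$ as $T$ and $j$ vary.
\end{proof}

\section{Construction of the Extremal Graphs}

In the last proof, $\eta$ was exponentially small in $\omega$. We now make it exponentially small in $\omega^{2-o(1)}$. We construct a rational function with one tiny residue, realize it by a dense symmetric matrix, and then compute many copies of that matrix cheaply.

\subsection{A Rational Function with One Tiny Residue}

\begin{lemma}\label{lem:poly}
Let $n$ be a sufficiently large power of two. There are $f,g\in\mathbb Z[x]$, with $f$ monic of degree $2n$, such that
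\[
\frac{g(x)}{f(x)}=\sum_{i=1}^{2n}\frac{r_i}{x-x_i},\qquad0<r_1\le2^{-n^2},\qquad1\le r_i\le2\quad(i\ge2).
\]
The roots $x_i$ of $f$ lie in $[-2,n+3]$ and are at least $8/n^2$ apart.
\end{lemma}

\begin{proof}
Let $\chi_0=1$ and $\chi_j(x)=2\mathcal T_j(x/2)$ for $j\ge1$. These are monic integer polynomials bounded by $2$ on $[-2,2]$. The roots of $\chi_n$ are $x_i=2\cos\frac{(2i-1)\pi}{2n}$, $1\le i\le n$. Since $n$ is a power of two, $x_1$ has degree $n$ over $\mathbb Q$, so $\chi_n$ is irreducible.

Put $x_{n+l}=3+l$ for $1\le l\le n$, and let $f=\chi_n\prod_{l=1}^n(x-3-l)$. For $i<n$ we have $x_i-x_{i+1}=4\sin\frac{i\pi}n\sin\frac\pi{2n}\ge8/n^2$. For $i\le n$ we have $|\chi_n'(x_i)|\ge n$, and so $|f'(x_i)|\ge(n+1)!$.

The sums $\sum_{j<n}a_j\chi_j(x_1)$ with integers $0\le a_j\le2^n$ lie in an interval of length $2n2^n$. There are more than $2^{n^2}$ choices of coefficients. By the pigeonhole principle there is a nonzero $e\in\mathbb Z[x]$ of degree less than $n$ with
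\[
|e(x_1)|\le2n2^n\,2^{-n^2},\qquad|e(x_i)|\le2n2^n\quad(i\le n).
\]
By irreducibility, $e(x_i)\ne0$ for $i\le n$.

Set $y_1=2n|e(x_1)|\operatorname{sign}f'(x_1)$ and $y_i=\frac32f'(x_i)$ for $2\le i\le n$. Interpolate the values $y_i/e(x_i)$ at $x_1,\dots,x_n$ by a real combination of $\chi_0,\dots,\chi_{n-1}$. Round its coefficients to integers, multiply by $e$, and reduce modulo $\chi_n$. The result is an integer polynomial $g$ with $|g(x_i)-y_i|\le n|e(x_i)|$ for $i\le n$. Once $(n+1)!\ge6n^22^n$, the residues $r_i=g(x_i)/f'(x_i)$ have the required sizes for $i\le n$.

For $i>n$, adding the integer polynomial $f/(x-x_i)$ to $g$ increases $r_i$ by one and changes no other residue. So these residues can be moved into $[1,2]$.
\end{proof}

\subsection{Realization by a Symmetric Integer Matrix}

\begin{lemma}\label{lem:squares}
Let $S$ be a symmetric integer matrix of order $\nu$ with $\Lambda^{-1}I\preceq S\preceq\Lambda I$, where $\Lambda\ge8\nu$ is an integer. Then $3\Lambda^9S=X^\top X$ for some $X\in\mathbb Z^{8\nu\times\nu}$.
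\end{lemma}

\begin{proof}
Let $M=\Lambda^2$. The matrix $3\Lambda^9S-3M^4I$ is positive semidefinite, and its square root has norm at most $2\Lambda M^2$. Round the square root entrywise to an integer matrix $X_0$. The rounding error has norm at most $\nu/2$, so
\[
3\Lambda^9S=X_0^\top X_0+3M^4I+E,\qquad\|E\|\le2\nu\Lambda M^2+\nu^2/4\le M^3/2,
\]
where $E$ is a symmetric integer matrix.

We choose upper triangular integer matrices $X_1,X_2,X_3$, with constant diagonals $1,M,M^2$ and other entries of modulus less than $M$, so that $\sum_{a=1}^3X_a^\top X_a$ agrees with $E$ off the diagonal. For $i<j$ the requirement is
\[
(X_1)_{ij}+M(X_2)_{ij}+M^2(X_3)_{ij}=E_{ij}-\sum_{a=1}^3\sum_{l<i}(X_a)_{li}(X_a)_{lj}.
\]
The right side involves only earlier rows and has modulus at most $M^3/2+3\nu M^2<M^3$. Its base-$M$ digits, taken with its sign, solve the equation.

The diagonal entries of $\sum_{a=1}^3X_a^\top X_a$ are at most $2M^4$. Hence $3M^4I+E-\sum_{a=1}^3X_a^\top X_a$ is a nonnegative diagonal integer matrix. By Lagrange's four-square theorem, it is the sum of the squares of four diagonal integer matrices. Stack these with $X_0,\dots,X_3$ to obtain $X$.
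\end{proof}

Trace forms are a standard way to realize algebraic integers as eigenvalues of symmetric matrices; see \cite{BEG}. We need linear size and small entries, and we allow a scale factor. We use the following theorem of Seysen \cite{Sey}: \emph{every Euclidean lattice of rank $\nu\ge2$ has a basis $(b_i)$, with dual basis $(b_i^*)$, such that $\sum_i\|b_i\|^2\|b_i^*\|^2\le e^{C\log^2\nu}$.}

\begin{lemma}\label{lem:realize}
Let $f\in\mathbb Z[x]$ be monic of degree $k\ge2$ with distinct real roots $x_i$. Let $g\in\mathbb Z[x]$ satisfy $g/f=\sum_ir_i/(x-x_i)$ with all $r_i>0$. Then there are an integer $c$ with $2\le c\le e^{O(\log^2k)}$, a symmetric integer matrix $B$ of order $64k$, and an integer vector $v$, such that:
\begin{itemize}
\item[(a)] every eigenvalue of $B$ is $0$ or some $cx_i$, and $\|v\|^2=c\sum_ir_i$;
\item[(b)] the spectrum of $B+y\,vv^\top$ consists of $c$ times the roots of $f-yg$, together with a multiset of eigenvalues of $B$ that does not depend on $y$.
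\end{itemize}
\end{lemma}

\begin{proof}
Let $R=\mathbb Z[x]/(f)$ and $\tau(u)=\sum_iu(x_i)/f'(x_i)$. By Lagrange interpolation, $\tau(u)$ is the coefficient of $x^{k-1}$ in the representative of $u$ of degree less than $k$. So the matrix $(\tau(x^{i+j}))_{0\le i,j<k}$ is integral, vanishes above the antidiagonal, and has ones on it. Thus $\tau(uu')$ is a unimodular form on $R$.

The positive integer $n_g=|\prod_ig(x_i)|$ is, up to sign, the determinant of multiplication by $g$ on $R$. By the Cayley--Hamilton theorem, $n_g=g\tilde g$ for some $\tilde g\in R$. Write $n_g-1$ as a sum of four squares. Multiplication by the corresponding quaternion is an integer matrix $\Omega$ with $\Omega^\top\Omega=\Omega\Omega^\top=(n_g-1)I_4$. Then, over $R$,
\[
Q=\begin{pmatrix}gI_4&\Omega\\ \Omega^\top&\tilde gI_4\end{pmatrix}
\qquad\text{has inverse}\qquad
\begin{pmatrix}\tilde gI_4&-\Omega\\-\Omega^\top&gI_4\end{pmatrix}.
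\]
Hence $\langle u,u'\rangle=\tau(u^\top Qu')$ is a symmetric unimodular integer form on $R^8$.

The Schur complement of the block $g(x_i)I_4$ in $Q(x_i)$ is $I_4/g(x_i)$. So $Q(x_i)$ is definite with the sign of $g(x_i)$, which is the sign of $f'(x_i)$. The form is therefore positive definite. Multiplication by $x$ is self-adjoint for it.

Choose a basis of this lattice, of rank $\nu=8k$, by Seysen's theorem, and let $S$ be its Gram matrix. The lattice is integral and equals its dual, so all $b_i$ and $b_i^*$ have norm at least $1$. Hence $\tr S$ and $\tr S^{-1}$ are at most $e^{C\log^2\nu}$. Lemma \ref{lem:squares} gives $X^\top X=cS$, with $c$ as stated and $X\in\mathbb Z^{64k\times8k}$.

In the chosen basis, let $\Xi$ be the matrix of multiplication by $x$, and let $e$ be the coordinate vector of $(1,0,\dots,0)\in R^8$. Put
\[
B=X\,\Xi S^{-1}X^\top,\qquad v=Xe .
\]
The matrix $B$ is integral because $S$ is unimodular, and symmetric because $S\Xi=\Xi^\top S$. It satisfies $BX=cX\Xi$ and vanishes on the orthogonal complement of the range of $X$. So its spectrum consists of eight copies of each $cx_i$, and zeros. Moreover
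\[
v^\top B^jv=c^{j+1}e^\top S\,\Xi^je=c^{j+1}\tau(gx^j)=c^{j+1}\sum_ir_ix_i^j .
\]
This proves (a), and shows that $v^\top(z-B)^{-1}v=g(z/c)/f(z/c)$. Therefore
\[
\det(z-B-y\,vv^\top)=\frac{\det(z-B)}{f(z/c)}\,\bigl(f(z/c)-y\,g(z/c)\bigr).
\]
The first factor on the right is a polynomial, which proves (b).
\end{proof}

\subsection{Many Copies of a Dense Matrix}

Lotti and Romani \cite{LR} showed that a square matrix can be applied to sufficiently many vectors at nearly linear cost per vector. We need a version with integer coefficients and small depth. The following one uses the group-algebra method of Cohn, Kleinberg, Szegedy and Umans \cite{CKSU}.

\begin{lemma}\label{lem:mass}
For every $\nu\ge2$ there are positive integers $N$ and $D\le e^{O(\sqrt{\log\nu})}$ with the following property. If $B$ is an integer matrix of order $\nu$ with entries of modulus at most $2^b$, $b\ge1$, then $2^DB\otimes I_N$ has a circuit of width $\nu Ne^{O(\sqrt{\log\nu})}$ and depth $O(b+D)$.
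\end{lemma}

\begin{proof}
Let $\sigma=\lceil\sqrt{\log_2\nu}\rceil$, $F=(\mathbb Z/2)^{\sigma+1}$, $F^*=F\setminus\{0\}$ and $q=|F^*|$. Then $\nu\le q^\sigma\le2^{3\sigma}\nu$. Pad $B$ with zeros so that its rows and columns are indexed by $(F^*)^\sigma$.

Let $\mathcal A$ be the additive group of arrays with $\sigma$ rows and $q$ cells in each row, where a cell holds an element of $F\times F$. Its order is $2^D$ with $D=2q\sigma(\sigma+1)$. Let $\mathcal X$ consist of the arrays in which each row has one special cell in $F^*\times\{0\}$ and all other cells in $F^*\times F^*$. Define $\mathcal Y$ in the same way, with special cells in $\{0\}\times F^*$.

An element of $\mathcal X$ or $\mathcal Y$ is described by a label and a context. The \emph{label}, in $(F^*)^\sigma$, lists the nonzero entries of the special cells. The \emph{context} records the positions of the special cells and the contents of the other cells. There are $N=q^{(2q-1)\sigma}$ contexts, and
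\[
2^D=(q+1)^{2q\sigma}\le e^{2\sigma}q^{\sigma}N\le\nu Ne^{O(\sigma)} .
\]

Define $\kappa:\mathcal A\to\mathbb Z$ as follows. If each row $i$ of an array has exactly one nonzero cell, and that cell is $(u_i,u_i')\in F^*\times F^*$, the value of $\kappa$ is $B_{u'u}$. Otherwise it is $0$.

Let $x\in\mathcal X$ and $y\in\mathcal Y$ have labels $u$ and $u'$. The array $x+y$ is nonzero at every special cell of $x$, in the second component, and at every special cell of $y$, in the first component. So $\kappa(x+y)\ne0$ forces the special cells to coincide and all other cells to agree. In other words, the contexts must be equal. When they are equal, $\kappa(x+y)=B_{u'u}$. Thus the $\mathcal Y\times\mathcal X$ submatrix of $(\kappa(x+y))_{y,x\in\mathcal A}$ is $B\otimes I_N$.

Let $\mathsf H$ be the unnormalized Walsh--Hadamard matrix of $\mathcal A$. Then
\[
\mathsf H\diag(\mathsf H\kappa)\,\mathsf H=2^D\,(\kappa(x+y))_{y,x}.
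\]
Each factor $\mathsf H$ takes width $2^D$ and depth $D$. The diagonal entries are integers of modulus at most $2^{b+D}$, so the diagonal factor takes width $O(2^D)$ and depth $O(b+D)$. Setting unused inputs to zero and discarding unused outputs gives the circuit.
\end{proof}

\subsection{Proofs of the Main Theorems}

Let $n$ be a large power of two. Take $f,g$ from Lemma \ref{lem:poly}, then $c,B,v$ from Lemma \ref{lem:realize} with $k=2n$, and then $N,D$ from Lemma \ref{lem:mass} with $\nu=128n$. Define
\[
Z_0=2^Dn^4(B+3cI)\otimes I_N,\qquad Z_1=2^D\,vv^\top\otimes I_N .
\]

\begin{lemma}\label{lem:pencil}
For large $n$, this pencil satisfies the assumptions of Proposition \ref{prop:slow} with $k=2n$ and
\[
\eta=2^{-n^2/2},\qquad\log n\le T\le e^{O(\sqrt{\log n})},\qquad\omega\le n\,e^{O(\sqrt{\log n})}.
\]
\end{lemma}

\begin{proof}
On each circle $|\lambda-x_i|=n^{-2}$ we have $|g/f|\le4n^3$. By Rouch\'e's theorem, for complex $|y|\le1/(8n^3)$ the polynomial $f-yg$ has exactly one root $\lambda_i(y)$ inside each of these disjoint circles. This root is analytic in $y$ and real for real $y$. It satisfies
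\[
\lambda_i-x_i=y\Bigl(r_i+(\lambda_i-x_i)\sum_{l\ne i}\frac{r_l}{\lambda_i-x_l}\Bigr).
\]
The sum has modulus at most $4n^3$. Hence $|\lambda_i(y)-x_i|\le2|y|r_i$ and $\lambda_i'(0)=r_i$. For $|y|\le26n^{-4}$, Cauchy's estimates now give $\lambda_i''=O(r_in^3)$ and $\lambda_i'''=O(r_in^6)$.

By Lemma \ref{lem:realize}, assumption (i) holds with
\[
z_i(s)=2^Dn^4c\,\bigl(\lambda_i(s/n^4)+3\bigr).
\]
The fixed eigenvalues are positive because $B\succeq-2cI$. The functions $z_i$ take values in $[27,2^b]$ for some $b=O(D+\log^2n)$, and
\[
z_i'=2^Dc\,r_i\,(1+O(1/n)),\qquad|z_i''|+|z_i'''|=O(z_i'/n).
\]
This gives (iii). It also gives (ii), since $r_1\le2^{-n^2}$ and $\log(2^Dc)=n^{o(1)}$.

The entries of $n^4(B+3cI)$ and $vv^\top$ are at most $e^{O(\log^2n)}$ in modulus. By Lemma \ref{lem:mass}, $Z_0$ and $Z_1$ have circuits of width $nNe^{O(\sqrt{\log n})}$ and depth $e^{O(\sqrt{\log n})}$. To compute $Z_0\otimes I+Z_1\otimes Y$, copy the input, apply $Z_0\otimes I$ to one copy and $(Z_1\otimes I)(I\otimes Y)$ to the other, and add. This gives (iv). Finally, increase $T$ and $\omega$ if necessary so that $T\ge\max(C_0b,\log n)$ and $\omega\ge2n$.
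\end{proof}

By Proposition \ref{prop:slow}, for every large power of two $n$,
\begin{equation}\label{eq:final}
\Delta^*(K,t)\ge n^{-1}e^{-O(\sqrt{\log n})}\qquad\text{for }K\le2^{n^2/8}\text{ and }t\in\mathcal O_n,
\end{equation}
where $\mathcal O_n=\bigcup_{0\le j<T}t_{T,j}\bigl(z_1((-\frac12,\frac12))\bigr)$ is a nonempty open subset of $J$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Proposition \ref{prop:upper}. For the lower bound, let $n$ be the least power of two with $2^{n^2/8}\ge K$. Then $n=\Theta(\sqrt{\log K})$, and \eqref{eq:final} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(c)]
The set $\mathcal O_n$ meets the image of each interval $[\pi j/T,\pi(j+1)/T]$, $0\le j<T$, under $\theta\mapsto1-\rho(\theta)/3$. Since $T\to\infty$ with $n$, each set $\bigcup_{n\ge n_0}\mathcal O_n$ is open and dense in $J$. By Baire's theorem, the points that lie in infinitely many $\mathcal O_n$ form a dense $G_\delta$ set. At such a point, apply \eqref{eq:final} with $K=2^{n^2/8}$.
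\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
The set $\{0<|x-y|<\eta\}$ is open, so the first bound of Lemma \ref{lem:repel} passes to $\mu\times\mu$. The measure $\mu_c$ gives no mass to the endpoints of $I$, and $\mu_c\times\mu_c$ gives no mass to the diagonal. Hence $\mu_c(I)^2\le C_d/\log(1/|I|)$.

For sharpness, use the pencil of Lemma \ref{lem:pencil}, and let $Y$ be the adjacency matrix of a cycle of length $L$. Apply Lemma \ref{lem:graph} to $Z_0\otimes I+Z_1\otimes Y$ and pass to the double cover. This is a cubic bipartite graph on $32T^2\omega NL$ nodes. Its Laplacian spectrum contains $N$ copies of $t_{T,0}(z_1(s))$ for each eigenvalue $s$ of $Y$.

Let $\mu^{(n)}$ be a subsequential limit of these spectral densities as $L\to\infty$. It dominates $(32T^2\omega)^{-1}$ times the image of the arcsine law on $[-2,2]$ under $t_{T,0}\circ z_1$. This map is injective, so the image has no atoms. The function $t_{T,0}$ is $1$-Lipschitz on $[27,2^b]$, because $|\rho'|\le4$ and $2^b\le2^{T/4}$. So the image is supported in an interval $I_n$ of length $4\cdot2^{-n^2/2}$.

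Disjoint unions show that the weak closure of the spectral densities of cubic bipartite graphs is convex. It therefore contains the mixture $\mu$ of the measures $\mu^{(n)}$, over all large powers of two, with weights proportional to $(\log n)^{-2}$. For this measure,
\[
\mu_c(I_n)\ge n^{-1-o(1)}=(\log(1/|I_n|))^{-1/2-o(1)}.\qedhere
\]
\end{proof}

\section{Conclusion}

On unweighted graphs of bounded degree, spectral moments determine all eigenvalue counts to accuracy $\varepsilon$, but in the worst case $\exp(\varepsilon^{-2+o(1)})$ of them are needed. A method that reduces egonets of radius $r$ to their $O(r)$ moments therefore needs a radius of this size, however many samples it takes and however it processes the moments. Such a radius is also sufficient.

We have not determined whether the factor $e^{-C\sqrt{\log\log K}}$ in Theorem \ref{thm:main} can be removed. Its main source is Lemma \ref{lem:mass}. Nor have we determined whether an estimator that uses the full structure of the egonets can improve on the exponent $1/2$.

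\end{document}
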